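# The Price of Sample-and-Aggregate in Differentially Private Stochastic Convex Optimization with Heavy-tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Xiao, Devadas and Xu (2020) applied the sample-and-aggregate framework to Differentially Private Stochastic Convex Optimization (DP-SCO) with heavy-tailed data. We determine how far this approach can be improved. The designer may choose the block size, any private aggregator, and any rotation-equivariant solver, whose output is passed on with finite precision.

Let $r=\sqrt d/(n\epsilon)$, where $n$ is the sample size and $d$ the dimension. For smooth $\alpha$-strongly convex risks with condition number $\kappa$, we show that the best excess population risk in high dimension is $\tilde\Theta(\sqrt\kappa\,r/\alpha)$. Without smoothness it is $\tilde\Theta(r^{2/3}/\alpha)$. For general convex risks it is $\tilde\Theta(\beta^{1/5}r^{2/5})$ under $\beta$-smoothness and $\tilde\Theta(r^{1/3})$ otherwise. All four rates are polynomially worse than those of unrestricted private algorithms, and the lower bounds already hold with Gaussian gradient noise. For constant $\epsilon$, our bounds match up to logarithms for all sample sizes up to $e^{\Omega(d)}$.

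## 1 Introduction

Heavy-tailed data are difficult for private optimization because one record can move a gradient arbitrarily far. Sample-and-aggregate (Nissim et al., 2007) offers a simple way around this. It splits the data into blocks, trains a model on each block with a non-private solver, and combines the models privately. Privacy then requires nothing of the loss or the solver.

Wang et al. (2020) began the study of DP-SCO with heavy-tailed data with this method. For smooth, strongly convex problems they obtained excess risk of order $d^3/(n\epsilon^4)$. They left open whether the method extends to general convex losses, whether their bounds can be improved, and what lower bounds hold.

Later work found the optimal rates among all private algorithms, using methods that alternate many times between optimizing and adding noise. This says little about the original framework, which might do equally well with a better solver or aggregator. We therefore ask: **What is the smallest excess risk that sample-and-aggregate can achieve in DP-SCO?**

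Write $r=\sqrt d/(n\epsilon)$ and $\kappa=\beta/\alpha$. With the radius and the second moment of the gradient normalized to one, the answer in high dimension is as follows, up to logarithms.

| Population risk | Sample-and-aggregate (this paper) | Unrestricted algorithms |
|---|---|---|
| $\alpha$-strongly convex, $\beta$-smooth | $\sqrt\kappa\,r/\alpha$ | $r/\alpha$ |
| $\alpha$-strongly convex | $r^{2/3}/\alpha$ | $r/\alpha$ |
| convex, $\beta$-smooth | $\beta^{1/5}r^{2/5}$ | $r^{1/2}$ |
| convex | $r^{1/3}$ | $r^{1/2}$ |

Our contributions are the following.

1. We prove the lower bounds in the middle column (Theorem 1). They hold for every block size, every private aggregator and every rotation-equivariant solver. Such solvers include Empirical Risk Minimization (ERM), ridge-regularized ERM, and SGD with momentum or norm clipping.

2. We identify the obstruction (Lemma 2). With at most $d/100$ blocks, a private aggregator cannot keep its noise inside a subspace of dimension $d/2$, even when every block knows that subspace exactly.

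3. We give matching upper bounds (Theorem 2). In particular, the framework does extend to general convex losses. Once about $d$ blocks are affordable, the rates change to $d/(\alpha n)$ and $\sqrt{d/n}$. In that last regime our bounds match up to logarithms and a factor of at most $1/\epsilon$.

All proofs are in the appendix.

## 2 Related Work

Kamath et al. (2022) and Lowy and Razaviyayn (2023) improved the bounds of Wang et al. (2020). For second moments they proved lower bounds of order $r^{1/2}$ and $r/\alpha$ under concentrated DP. Asi et al. (2024) attained $\tilde O(r^{1/2})$ without smoothness when $\mathbb E\sup_w\|\nabla\ell(w,x)\|^2\le1$. The usual restart reduction (Feldman et al., 2020) then gives $\tilde O(r/\alpha)$. Lowy (2026a,b) treats pure and user-level privacy. User-level lower bounds (Ghazi et al., 2023) apply to sample-and-aggregate with a fixed block size. However, they reduce to the item-level bounds for blocks of size one, so they give no separation.

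Linder et al. (2025) and Steinke and Steinke (2025) prove lower bounds for privatizing a black-box function chosen by an adversary. Here the designer chooses the function. Non-private one-round optimization was studied by Arjevani and Shamir (2015) and Salehkaleybar et al. (2021). Our Lemma 1 is a high-dimensional counterpart of the latter's lower bound, whose distance bound carries a factor $d^{-2.5}$. Its proof uses a tabulation idea from simultaneous-message complexity (Babai et al., 2003).

Penalties on a hidden subspace appear in the oracle lower bounds of Marsden et al. (2022) and Menart and Nikolov (2025). The work closest to Lemma 2 is that of Gaucher et al. (2026), who show that a randomly rotated covariance prevents dimension-free private mean estimation. We need to bound the part of the error that leaves the subspace, for arbitrary equivariant messages. Lemma 3 combines this with a standard fingerprinting argument (Bun et al., 2014; Cai et al., 2021).

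Our aggregators are assembled from known ideas: shrinking balls (Biswas et al., 2020), covariance-shaped noise with bounded leverage (Brown et al., 2023), and Lewis weights (Cohen and Peng, 2015). Their role is to show that the lower bound is tight.

## 3 Preliminaries

Norms are Euclidean, $\mathcal W$ is the unit ball of $\mathbb R^d$, and $\Pi$ is the projection onto $\mathcal W$. We write $P_V$ for the projection onto a subspace $V$. The letters $c,C,d_0$ denote positive absolute constants. All maps are measurable.

**Definition 1 (Differential privacy).** A randomized map $\mathcal G$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal G(D)\in A)\le e^\epsilon\,\mathbb P(\mathcal G(D')\in A)+\delta$ for every event $A$ and all tuples $D,D'$ that differ in one entry.

**Definition 2 (Excess risk).** We identify a record $x$ with its loss function $\ell(\cdot,x)$. For a distribution $\mathcal D$ of records, put $L_{\mathcal D}(w)=\mathbb E\,\ell(w,x)$ and $\mathcal E(w)=L_{\mathcal D}(w)-\min_{\mathcal W}L_{\mathcal D}$. Expectations of $\mathcal E$ are over the $n$ i.i.d. records and the algorithm.

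**Assumption 1.** For $0\le\alpha\le\beta\le\infty$, the class $\mathcal P(\alpha,\beta)$ consists of the distributions with the following properties.

1. Each loss is non-negative, convex and differentiable on $\mathbb R^d$.
2. $L_{\mathcal D}$ is $\alpha$-strongly convex and $\beta$-smooth on $\mathbb R^d$, and has a global minimizer $w^*\in\mathcal W$.
3. $\mathbb E\|\nabla\ell(w,x)\|^2\le1$ for every $w\in\mathcal W$.

The values $\alpha=0$ and $\beta=\infty$ remove the corresponding requirements. For radius $\Delta$ and second moment $G^2$, multiply the risks by $G\Delta$ and replace $\alpha,\beta$ by $\alpha\Delta/G,\beta\Delta/G$. The coordinate-wise bound $v$ of Wang et al. implies item 3 with $G^2=vd$.

**Definition 3 (Equivariant solver).** A solver $f$ is a possibly randomized map from $b$ loss functions to $\mathbb R^d$. It is *equivariant* if, for every orthogonal matrix $U$, the vector $f(\ell_1\circ U^\top,\dots,\ell_b\circ U^\top)$ has the same law as $Uf(\ell_1,\dots,\ell_b)$.

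The solver has unlimited computing power, and its output need not be an approximate minimizer. Equivariance says only that it has no preferred coordinate system.

## 4 Lower bounds for sample-aggregation based methods

We use the disjoint-block form of the framework, as in Smith (2011).

> **Algorithm 1: Sample-and-aggregate**
>
> **Input:** $n$ records; integers $m,b$ with $mb\le n$; a solver $f$; an encoding $Q:\mathbb R^d\to\{0,1\}^B$; an $(\epsilon,\delta)$-DP aggregator $\mathcal G$ from $m$ strings to $\mathcal W$.
>
> 1. Form disjoint blocks $D_1,\dots,D_m$ of $b$ consecutive records.
> 2. Compute $s_j=f(D_j)$, with independent randomness for each $j$.
> 3. Return $\hat w=\mathcal G(Q(s_1),\dots,Q(s_m))$.

Every component may depend on $n,d,\alpha,\beta,\epsilon,\delta$. Some restriction on the solver is necessary, since otherwise it could encode a whole record in $s_j$ and the framework would contain every private algorithm. We require equivariance and finite precision, but allow $B$ to be exponential in $d$.

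For the three lemmas below, assume
$$d\ge d_0,\qquad nB\le e^{d/200},\qquad 0<\epsilon\le1,\qquad \delta\le c\,n^{-3/2}.\tag{1}$$
Assume also that $n=mb$ and $\beta<\infty$. Fix $0<\lambda\le\min\{1,\beta\}/8$ and put $\sigma=1/(4\lambda\sqrt d)$.

We first show that aggregation cannot improve on the accuracy of a single block. In the hard instance, the minimizer depends on one entry of a large table. Every record contains the table, but no single block can tell which entry matters.

**Lemma 1 (Small blocks).** For every solver and aggregator, even without equivariance or privacy, some $\mathcal D\in\mathcal P(\lambda/2,\beta)$ gives
$$\mathbb E\,\mathcal E(\hat w)\ge c\min\Big\{\lambda,\frac1{\lambda b}\Big\}.$$

So the blocks must be large, and hence few. To exploit this, draw a uniformly random subspace $V$ of dimension $k=\lfloor d/2\rfloor$ and a uniformly random unit vector $\theta\in V$. Given $(V,\theta)$, a record is
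$$\ell(w;y,V)=\frac\lambda2\|w-y\|^2+H(\operatorname{dist}(w,V)),\qquad y\sim\mathcal N(\theta/2,\sigma^2P_V),\tag{2}$$
where $H(t)=\min_s\{|s|/4+\beta(t-s)^2/4\}$ is a Huber function.

Errors within $V$ are cheap, while errors orthogonal to $V$ are expensive. A non-private average of the block minimizers lies exactly in $V$. In contrast, a private aggregator can be close to $V$ only by being close to the line through $\theta$.

**Lemma 2 (The noise leaves the subspace).** If $f$ is equivariant and $m\le d/100$, then on the instance (2),
$$\mathbb E\operatorname{dist}(\hat w,\mathbb R\theta)\le4\,\mathbb E\operatorname{dist}(\hat w,V)+8m\delta+4e^{-d/200}.$$

Fingerprinting bounds the left side from below, which gives the next lemma.

**Lemma 3 (Few blocks).** If $f$ is equivariant and $m\le d/100$, then some $\mathcal D\in\mathcal P(\lambda,\beta)$ gives
$$\mathbb E\,\mathcal E(\hat w)\ge c\min\{\lambda,\eta,\beta\eta^2\},\qquad\text{where }\eta=\frac{r\sqrt b}{\lambda}.$$

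The bound of Lemma 1 decreases with $b$, and that of Lemma 3 increases with $b$. Balancing them yields our main result. Define
$$\Gamma(u)=\min\big\{1,\ \beta,\ \beta^{1/5}r^{2/5},\ r^{1/3},\ \sqrt u\big\},\qquad \Psi_\alpha(u)=\frac1\alpha\min\Big\{\sqrt{\beta/\alpha}\;r,\ r^{2/3},\ u\Big\},$$
with $\Psi_0=\infty$.

**Theorem 1.** Assume (1), $0<\beta\le\infty$ and $0\le\alpha\le\min\{1,\beta\}/16$. For every instance of Algorithm 1 with an equivariant solver, there is $\mathcal D\in\mathcal P(\alpha,\beta)$ such that
$$\mathbb E\,\mathcal E(\hat w)\ge c\min\{\Gamma(d/n),\Psi_\alpha(d/n)\}.$$
If $f$ is ERM over $\mathcal W$, the bound also holds when the aggregator receives the exact minimizers, with $B$ omitted from (1).

**Remark 1.** In the hard distributions, every individual loss is $\alpha$-strongly convex and $\beta$-smooth, and $\mathbb E\sup_{w\in\mathcal W}\|\nabla\ell(w,x)\|^2\le1$. They therefore satisfy Assumptions 1 and 2 of Wang et al. with $n_\alpha=1$, as well as the assumption of Asi et al. (2024). Thus the two columns of our table can be compared on a common class. For example, reaching excess risk $\gamma$ on convex problems in high dimension takes $\Omega(\sqrt d/(\epsilon\gamma^3))$ samples with Algorithm 1, against $\tilde O(\sqrt d/(\epsilon\gamma^2))$ in general. The gradient noise is Gaussian, so assuming sub-exponential tails does not remove the loss.

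## 5 Matching sample-aggregation based methods

As the solver we take one pass of projected SGD from the origin, which is equivariant. Under Assumption 1, uniform averaging of the iterates gives expected excess risk at most $b^{-1/2}$ (Nemirovski et al., 2009). For $\alpha>0$, weighted averaging gives at most $2/(\alpha(b+1))$ (Lacoste-Julien et al., 2012). We use the better of the two.

The encoding rounds each coordinate toward zero to a multiple of $1/(n\sqrt d)$. This needs $B=O(d\log(2nd))$ bits and moves the point by at most $1/n$. The aggregator decodes every string to a point of $\mathcal W$. In this section $s_j$ denotes the rounded output and $\alpha\le1$, so
$$\mathbb E\,\mathcal E(s_j)\le e_b:=3\min\{b^{-1/2},(\alpha b)^{-1}\}.\tag{3}$$
We assume $0<\epsilon\le1$ and $0<\delta\le1/e$, and we write $\omega(t)=\min\{t,\beta t^2\}$.

The first aggregator adds isotropic noise.

> **Algorithm 2: Averaging in shrinking balls**
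>
> **Input:** $s_1,\dots,s_m\in\mathcal W$.
>
> 1. Set $w_0=0$, $T=\lceil\log_2n\rceil+2$, $\rho=\min\{2,8\sqrt{e_b/\alpha}\}$ and $\nu=4\sqrt{Td\log(1/\delta)}/(m\epsilon)$.
> 2. For $t=0,\dots,T-1$:
>    - Let $R_t=\max\{2^{1-t},8\rho\}$.
>    - Let $\tilde s_j=s_j$ if $\|s_j-w_t\|\le R_t$, and $\tilde s_j=w_t$ otherwise.
>    - Set $w_{t+1}=\Pi(\frac1m\sum_j\tilde s_j+Z_t)$, where $Z_t\sim\mathcal N(0,\nu^2R_t^2I/d)$.
> 3. Return $w_T$.

**Lemma 4.** Algorithm 2 is $(\epsilon,\delta)$-DP. Let $\Lambda=C\log^{3/2}(2n/\delta)$. If $m\ge\Lambda\sqrt d/\epsilon$, then
$$\mathbb E\,\mathcal E(w_T)=O\Big(e_b+\omega\Big(\frac{\rho\Lambda\sqrt d}{m\epsilon}\Big)\Big).$$

Lemma 2 no longer applies once $m$ exceeds the dimension. The second aggregator shows that this threshold is real. With that many blocks, the noise can be formed from the block outputs themselves.

> **Algorithm 3: Averaging with shaped noise**
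>
> **Input:** $s_1,\dots,s_m\in\mathcal W$, where $m=\lceil2m_0/\epsilon\rceil\le n$, $m_0=\lceil2(d+1)/\tau\rceil$ and $\tau=c/\log^4(2n/\delta)$.
>
> 1. Keep a uniformly random set of $m_0$ inputs, and lift them to $z_j=(s_j,1)\in\mathbb R^{d+1}$.
> 2. Set $\zeta=1/\log(2n^3)$ and $p(q)=\min\{1,(\tau/q)^{1-\zeta}\}$. Let $\Sigma$ be the limit of the iteration $\Sigma\leftarrow n^{-2}I+\sum_jp(z_j^\top\Sigma^{-1}z_j)z_jz_j^\top$, started at $n^{-2}I$.
> 3. Put $p_j=p(z_j^\top\Sigma^{-1}z_j)$ and $M=\sum_j\sqrt{p_j}\,z_j$.
> 4. Draw $\xi\sim\mathcal N(M,\varsigma^2\Sigma)$ with $\varsigma=1/(4\sqrt{\log 2n})$, and return $\Pi(\xi_{1:d}/\max\{\xi_{d+1},1\})$.

**Lemma 5.** Algorithm 3 is well defined and $(\epsilon,\delta)$-DP. Its expected excess risk is $O(e_b)$.

Choosing the aggregator and the block size appropriately gives the following.

**Theorem 2.** There is an instance of Algorithm 1, with an equivariant solver and $B=O(d\log(2nd))$, such that every $\mathcal D\in\mathcal P(\alpha,\beta)$ satisfies
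$$\mathbb E\,\mathcal E(\hat w)\le\tilde O\Big(\min\Big\{\Gamma\Big(\frac d{n\epsilon}\Big),\Psi_\alpha\Big(\frac d{n\epsilon}\Big)\Big\}\Big).$$
Here $\tilde O$ hides powers of $\log(2n/\delta)$.

**Remark 2.** Theorems 1 and 2 match up to logarithms when $\epsilon$ is constant. They also match for every $\epsilon\le1$ whenever the minimum in Theorem 1 is attained by a term not involving $u=d/n$. For instance, the convex rate is $\tilde\Theta(r^{1/3})$ for $\sqrt d/\epsilon\le n\le d^2\epsilon^2$.

In our normalization, the proof of Theorem 2 of Wang et al. gives $\tilde O(\kappa d^3/(\alpha n\epsilon^4))$, using the moment bound only at $w^*$. With the moment bound on all of $\mathcal W$, $\kappa\le d\epsilon^2$ and $n$ large, the best possible rate is $\tilde\Theta(\sqrt{\kappa d}/(\alpha n\epsilon))$.

## 6 Discussion

Sample-and-aggregate attains the optimal heavy-tailed rate on well-conditioned problems. In high dimension it loses a factor $\sqrt\kappa$ on ill-conditioned ones, and it loses in the exponent without strong convexity or smoothness.

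Three questions remain. First, Lemma 2 uses equivariance and independent randomness in the blocks. We do not know whether Theorem 1 holds for all solvers with $\tilde O(d)$-bit outputs, such as coordinate-wise methods. Second, our lower bound concerns disjoint blocks of equal size. It does not cover the overlapping subsamples used by Nissim et al. and by Wang et al. Third, the dependence on $\epsilon$ is unresolved in the regime with about $d$ blocks.

## A Omitted Proofs

### Proof of Lemma 1

*The instance.* A maximal $\frac12$-separated subset of the unit ball is a $\frac12$-cover, so by volume it has at least $N=2^d$ points. Fix such points $\theta_1,\dots,\theta_N$. Put
$$a=\min\Big\{\frac14,\frac1{8\lambda\sqrt b}\Big\},\qquad\chi(u)=\frac{u_1}{400}\,(1-16\|u\|^2)_+^3.$$
The function $\chi$ is odd, $C^2$, and supported on $\|u\|\le\frac14$. Its cubic factor has gradient norm at most $24$ and Hessian norm at most $480$. Hence $|\chi|\le1$, $\|\nabla\chi\|\le1$ and $\|\nabla^2\chi\|\le(48+120)/400<\frac12$.

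Draw $J\in[N]$ and $h\in\{\pm1\}^N$ uniformly and independently. Given $(J,h)$, a record is
$$\ell(w;y,h)=\frac\lambda2\|w-y\|^2+\lambda a^2\Big(1+\sum_ih_i\,\chi(w/a-\theta_i)\Big),\qquad y\sim\mathcal N(a\theta_J,\sigma^2I).$$
The supports of the bumps have disjoint interiors. So the loss is non-negative, $\frac\lambda2$-strongly convex and $2\lambda$-smooth. On $\mathcal W$ its gradient has norm at most $\frac32\lambda+\lambda\|y-a\theta_J\|$, whose $L^2$ norm is at most $\frac3{16}+\frac14<1$.

The population gradient at $a\theta_J$ has norm $\lambda a/400$. Smoothness and strong convexity give
$$a/800\le\|w^*-a\theta_J\|\le a/200.$$
Thus $w^*$ lies in $\mathcal W$, inside the $J$-th bump, and depends only on $(J,h_J)$. Since $\chi$ is odd, its two possible values for a given $J$ are symmetric about $a\theta_J$.

Consider the test that knows $J$ and guesses $h_J$ according to which of these two values is closer to $\hat w$. When it errs, $\mathcal E(\hat w)\ge\frac\lambda4(a/800)^2\ge c\min\{\lambda,1/(\lambda b)\}$. It therefore suffices to show that every test based on $J$ and the $m$ messages errs with probability at least $\frac14$.

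*Tabulating the messages.* Fix the solver's coins. Message $j$ is then a function $F_j(Y_j,h)$, where $Y_j$ has law $P_J=\mathcal N(a\theta_J,\sigma^2I)^{\otimes b}$. Let $P_0=\mathcal N(0,\sigma^2I)^{\otimes b}$. For every $i\in[N]$,
$$\mathbb E_{P_0}(dP_i/dP_0)^2=\exp(ba^2\|\theta_i\|^2/\sigma^2)\le e^{d/4}.$$

Let $K=\lceil32me^{d/4}\rceil$, and give each block a pool $Y_{j1},\dots,Y_{jK}$. In the *planted* experiment, one uniformly chosen entry of each pool has law $P_J$ and the others have law $P_0$. In the *null* experiment, all entries have law $P_0$. Write $\mathsf Y$ for the pools and $\mathsf T=(F_j(Y_{jl},h))_{j,l}$ for the table of messages. The table has $mKB$ bits.

Any test based on $J$ and the messages yields a test based on $(J,\mathsf Y,\mathsf T)$. The new test samples the planted positions from their posterior given $(J,\mathsf Y)$, which does not involve $h$. It then runs the old test on the corresponding entries of $\mathsf T$. In the planted experiment the two tests have the same error probability.

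Given $J$, a planted pool has density $\frac1K\sum_l(dP_J/dP_0)(Y_{jl})$ with respect to a null pool. Its $\chi^2$-divergence, and hence its KL divergence, is at most $e^{d/4}/K$. By Pinsker's inequality, the two experiments are within total variation distance $\sqrt{me^{d/4}/(2K)}\le\frac18$.

In the null experiment, $J$, $\mathsf Y$ and the bits $h_i$ are independent. The mutual information therefore satisfies
$$\operatorname{MI}(h_J;J,\mathsf Y,\mathsf T)=\frac1N\sum_i\operatorname{MI}(h_i;\mathsf Y,\mathsf T)\le\frac{\operatorname{MI}(h;\mathsf T\mid\mathsf Y)}N\le\frac{mKB}{2^d}\le\frac1{32},$$
where the last step uses (1). By Pinsker's inequality again, every test errs with probability at least $\frac12-\frac18$ in the null experiment. It thus errs with probability at least $\frac14$ in the planted one. Some fixed $(J,h)$ attains the average risk, which proves the lemma.

*Exact ERM.* For use in Theorem 1, we also treat unrounded ERM. Let $\bar y_j$ be the mean of the vectors $y$ in block $j$. All bumps lie in the ball of radius $5a/4<1$. If $\|\bar y_j\|>5a/4$, then $\Pi(\bar y_j)$ is a local, and hence global, minimizer of the empirical risk on $\mathcal W$. It does not depend on $h$.

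We have $\sigma\sqrt{d/b}\ge2a$. Anderson's inequality and the chi-squared Chernoff bound give
$$\mathbb P(\|\bar y_j\|\le5a/4)\le\mathbb P(\chi^2_d\le25d/64)\le e^{-d/7}.$$
So, on an event that is independent of $h$ and has probability at least $1-me^{-d/7}\ge\frac12$, no output depends on $h$. The test again errs with probability at least $\frac14$. ∎

### Proof of Lemma 2

Let $V_0=V\cap\theta^\perp$. Let $u_j$ and $v_j$ be the unit vectors in the directions of $P_{V_0}s_j$ and $P_{V^\perp}s_j$. If a projection vanishes, draw the unit vector uniformly from the corresponding subspace.

Since $\ell(U^\top w;y,V)=\ell(w;Uy,UV)$, equivariance has two consequences.

(i) The joint law of $V$ and $\Xi=(\theta,(s_j,u_j,v_j)_{j\le m})$ is invariant under orthogonal maps.

(ii) Given $(V,\theta)$, the triples $(s_j,u_j,v_j)$ are independent. The law of each is invariant under the orthogonal maps that preserve $V$ and fix $\theta$. In particular, the $u_j$ are independent uniform unit vectors of $V_0$, and the $v_j$ are independent uniform unit vectors of $V^\perp$.

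Put
$$S=\operatorname{span}(\theta,u_1,\dots,u_m),\qquad F=\operatorname{span}(v_1,\dots,v_m),\qquad O=(S\oplus F)^\perp.$$
Almost surely these have dimensions $m+1$, $m$ and $d-2m-1$.

*Step 1: a point close to $V$ must be close to $S$.* Given $\Xi$, we have $V^\perp=F\oplus V'$, where $V'$ is a uniformly random subspace of $O$ of dimension $d-k-m$. To see this, apply an independent Haar-distributed orthogonal map $U$, which leaves the law of $(V,\Xi)$ unchanged by (i). Given $(V,\Xi,U\Xi)$, the restriction of $U$ to $O$ is a uniform isometry onto $UO$, so $UV'$ is uniform in $UO$.

The output $\hat w$ is conditionally independent of $V$ given $\Xi$. Therefore
$$\mathbb E\big[\operatorname{dist}(\hat w,V)^2\mid\Xi,\hat w\big]=\|P_F\hat w\|^2+\frac{d-k-m}{d-2m-1}\|P_O\hat w\|^2\ge\frac12\operatorname{dist}(\hat w,S)^2.$$
Since $S\subseteq V$, we have $\operatorname{dist}(\hat w,V)^2\le\operatorname{dist}(\hat w,V)\operatorname{dist}(\hat w,S)$. Dividing by $\operatorname{dist}(\hat w,S)$ when it is nonzero and taking expectations gives
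$$\mathbb E\operatorname{dist}(\hat w,S)\le2\,\mathbb E\operatorname{dist}(\hat w,V).\tag{4}$$

*Step 2: a private output has little weight on the $u_j$.* Let $z=P_{\theta^\perp}\hat w$, so that $\|z\|=\operatorname{dist}(\hat w,\mathbb R\theta)\le1$. Fix $j$. Replace block $j$ and its solver's coins by an independent copy given $(V,\theta)$, and let $z'$ be the resulting vector. Given $(V,\theta)$, it has the law of $z$ and is independent of $u_j$.

The function $z\mapsto\langle z,u_j\rangle^2/\|z\|$, set to zero at $z=0$, takes values in $[0,1]$. Apply privacy conditionally on everything except the aggregator's coins. Together with (ii), this gives
$$\mathbb E\frac{\langle z,u_j\rangle^2}{\|z\|}\le e^\epsilon\,\mathbb E\frac{\langle z',u_j\rangle^2}{\|z'\|}+\delta\le\frac{e\,\mathbb E\|z\|}{k-1}+\delta.\tag{5}$$

The singular values of a standard Gaussian $(k-1)\times m$ matrix lie within $\sqrt m+t$ of $\sqrt{k-1}$, except with probability $2e^{-t^2/2}$ (Vershynin, 2010, Corollary 5.35). We have $k-1\ge0.36d\ge36m$. Take $t=\sqrt{k-1}/6$ and normalize the columns. It follows that $[u_1,\dots,u_m]$ has least singular value at least $\frac{2/3}{4/3}=\frac12$, except with probability $2e^{-d/200}$. On that event, since $z\perp\theta$,
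$$\|P_Sz\|^2\le4\sum_j\langle z,u_j\rangle^2.$$

*Step 3: combining the two.* Pythagoras' theorem gives $\|z\|\le\|P_Sz\|^2/\|z\|+\operatorname{dist}(\hat w,S)$. By (4) and (5),
$$\mathbb E\|z\|\le\frac{4em}{k-1}\mathbb E\|z\|+4m\delta+2e^{-d/200}+2\,\mathbb E\operatorname{dist}(\hat w,V).$$
The first coefficient is at most $e/9<\frac12$, and rearranging proves the lemma. ∎

### Proof of Lemma 3

The function $w\mapsto H(\operatorname{dist}(w,V))$ is a Moreau envelope of $\frac14\operatorname{dist}(\cdot,V)$. It is convex, $\frac14$-Lipschitz and $\frac\beta2$-smooth. Moreover, $H$ is convex and increasing on $[0,\infty)$, with $H(t)\ge\min\{t/8,\beta t^2/4\}$.

On $\mathcal W$, the gradient of (2) has norm at most $\frac32\lambda+\frac14+\lambda\|y-\theta/2\|$, whose $L^2$ norm is less than $1$. So the instance belongs to $\mathcal P(\lambda,\beta)$, and
$$\mathcal E(w)=\frac\lambda2\|w-\theta/2\|^2+H(\operatorname{dist}(w,V)).$$
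We bound the risk averaged over $(V,\theta)$. If $\mathbb E\langle\hat w,\theta\rangle<\frac14$, the first term has mean at least $\lambda/32$ and we are done. Assume from now on that $\mathbb E\langle\hat w,\theta\rangle\ge\frac14$.

Write the mean of the vectors $y$ in block $j$ as $\theta/2+\sigma_bg_j$, where $\sigma_b=\sigma/\sqrt b$ and $g_j\sim\mathcal N(0,P_V)$. Fix $V$. For $\mu\in V$, let $\varphi(\mu)$ be the expectation of $P_V\hat w$ when the vectors $y$ have mean $\mu/2$. Differentiating the Gaussian density shows that $\varphi$ is smooth and that, for $v\in V$,
$$\partial_v\varphi(\theta)=\frac1{2\sigma_b}\sum_j\mathbb E\big[P_V\hat w\,\langle g_j,v\rangle\mid V,\theta\big].$$
The divergence theorem on the unit sphere of $V$ states that
$$\mathbb E_\theta\sum_v\langle\partial_v\varphi(\theta),v\rangle=(k-1)\,\mathbb E_\theta\langle\varphi(\theta),\theta\rangle,$$
where $v$ runs over an orthonormal basis of $V\cap\theta^\perp$. With $z=P_{\theta^\perp}\hat w$, we obtain
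$$2\sigma_b(k-1)\,\mathbb E\langle\hat w,\theta\rangle=\sum_j\mathbb E\langle z,g_j\rangle.\tag{6}$$

Define $z'$ by resampling block $j$, as in the preceding proof. Apply privacy to the positive and negative parts of $\langle z,g_j\rangle$, each of which is at most $\|g_j\|$. This gives
$$\mathbb E\langle z,g_j\rangle\le\mathbb E\langle z',g_j\rangle+(e^\epsilon-1)\,\mathbb E|\langle z',g_j\rangle|+2\delta\,\mathbb E\|g_j\|\le2\epsilon\,\mathbb E\|z\|+2\delta\sqrt d.$$
The last step uses the independence of $z'$ and $g_j$ given $(V,\theta)$.

Substitute this into (6). Since $k-1\ge d/3$ and $\eta=\sqrt d/(\lambda m\epsilon\sqrt b)$,
$$\mathbb E\|z\|\ge\frac{\sigma_bd}{12m\epsilon}-\frac{\delta\sqrt d}\epsilon\ge\frac\eta{48}-\delta n\eta.$$
We have $m\sqrt b=\sqrt{mn}\le\sqrt{dn}$, so $\eta\ge n^{-1/2}$. By (1), it follows that
$$\delta n\le c,\qquad m\delta\le c\eta,\qquad e^{-d/200}\le e^{-d/400}\eta.$$
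For small enough $c$ and large enough $d_0$, Lemma 2 now yields $\mathbb E\operatorname{dist}(\hat w,V)\ge\eta/400$. Jensen's inequality gives
$$\mathbb E\,\mathcal E(\hat w)\ge H(\eta/400)\ge c\min\{\eta,\beta\eta^2\}.$$
Some fixed $(V,\theta)$ attains the average. ∎

### Proof of Theorem 1

We may replace $n$ by $mb$, since this preserves (1) and can only increase the claimed bound. If $\beta=\infty$, replace it by a finite value large enough to leave the hypotheses and the bound unchanged. Omit the argument $d/n$ from $\Gamma$ and $\Psi$, and set
$$\lambda=\max\{2\alpha,\Gamma/8\}\le\min\{1,\beta\}/8.$$
Both hard families then lie in $\mathcal P(\alpha,\beta)$. Let $\mathcal R$ be the worst-case risk, and put $A=1/(\lambda b)$.

If $m>d/100$, then $A\ge d/(100\lambda n)$, and Lemma 1 gives $\mathcal R\ge c\min\{\lambda,\Psi_\lambda\}$.

If $m\le d/100$, then Lemmas 1 and 3 give
$$\mathcal R\ge c\min\big\{\lambda,\ \max\{A,\eta\},\ \max\{A,\beta\eta^2\}\big\}.$$
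The block size cancels in the following geometric means:
$$\max\{A,\eta\}\ge A^{1/3}\eta^{2/3}=\frac{r^{2/3}}\lambda,\qquad\max\{A,\beta\eta^2\}\ge\sqrt{A\beta\eta^2}=\frac{\sqrt{\beta/\lambda}\;r}\lambda.$$
So $\mathcal R\ge c\min\{\lambda,\Psi_\lambda\}$ in this case too.

We always have $\lambda\ge\Gamma/8$. If $\lambda=2\alpha$, then $\Psi_\lambda\ge\Psi_\alpha/3$. If $\lambda=\Gamma/8$, then $\lambda^5\le\beta r^2$, $\lambda^3\le r$ and $\lambda^2\le d/n$, which together give $\Psi_\lambda\ge\lambda$. This proves the bound.

For exact ERM, use the last part of the proof of Lemma 1. Lemmas 2 and 3 do not use the encoding. ∎

### Proof of Lemma 4

The average in step $t$ has sensitivity $2R_t/m$. By the Gaussian mechanism and composition, the algorithm is zCDP with parameter $2Td/(m\nu)^2=\epsilon^2/(8\log(1/\delta))$. This implies $(\epsilon,\delta)$-DP, because $x$-zCDP implies $(x+2\sqrt{x\log(1/\delta)},\delta)$-DP (Bun and Steinke, 2016).

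The population risk is $1$-Lipschitz on $\mathcal W$, so $\mathcal E\le2$ there. For finite $\beta$, smoothness also gives $\|\nabla L_{\mathcal D}(w)\|^2\le2\beta\mathcal E(w)$. These two facts imply
$$\mathcal E(w')\le2\mathcal E(w)+\omega(\|w'-w\|)\qquad\text{for }w,w'\in\mathcal W.\tag{7}$$

Call $s_j$ *good* if $\|s_j-w^*\|\le\rho$. This always holds if $\rho=2$. Otherwise it holds with probability at least $31/32$, by (3), strong convexity and Markov's inequality.

Let $\mathcal A$ be the event that at most $m/16$ inputs are not good and that $\|Z_t\|\le R_t/8$ for all $t$. The hypothesis on $m$ gives $m\ge C\log2n$ and $\nu\le c/\sqrt{\log2n}$. Hoeffding's inequality and Gaussian concentration then give $\mathbb P(\mathcal A^c)\le1/n$.

We claim that $\|w_t-w^*\|\le R_t-\rho$ for all $t$ on $\mathcal A$. This holds at $t=0$. If it holds at step $t$, then every good input is kept, and every $\tilde s_j$ is within $2R_t$ of $w^*$. Hence
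$$\|w_{t+1}-w^*\|\le\rho+\frac{R_t}8+\frac{R_t}8\le\rho+\frac{R_{t+1}}2\le R_{t+1}-\rho.$$

So at most $m/16$ inputs are replaced by $w_t$ in each step. Put $\bar{\mathcal E}=\frac1m\sum_j\mathcal E(s_j)$. Convexity and (7) give, on $\mathcal A$,
$$\mathcal E(w_{t+1})\le2\bar{\mathcal E}+\tfrac18\mathcal E(w_t)+\omega(\|Z_t\|).$$
We have $R_{T-1}=8\rho$ and $R_t\le2^{T-1-t}R_{T-1}$. Therefore
$$\mathbb E\,\omega(\|Z_t\|)\le\omega(\nu R_t)\le4^{T-1-t}\omega(8\nu\rho).$$
Unrolling the recursion and adding the contribution of $\mathcal A^c$ gives
$$\mathbb E\,\mathcal E(w_T)\le3e_b+2\omega(8\nu\rho)+O(1/n).$$
The lemma follows, since $1/n\le e_b$ and $\nu\le\Lambda\sqrt d/(m\epsilon)$. ∎

### Proof of Lemma 5

*The weights.* The update of $\Sigma$ is continuous and monotone in the positive semidefinite order. Its iterates increase and are bounded, so they converge to a fixed point. Write $q_j=z_j^\top\Sigma^{-1}z_j$.

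Since $q_j\le2n^2$ and $\tau\ge1/n$, we have $p_jq_j\le\tau(2n^3)^\zeta=e\tau$. If $p_j<1$, then $p_jq_j>\tau$. As $\sum_jp_jq_j\le d+1$, at least half of the $m_0$ weights equal one.

*Stability.* Take any list of lifted points and add one more, $z_0$. Mark the new quantities with primes, and let sums run over the old points. Induction on the iteration gives $\Sigma'\succeq\Sigma$, so $q_j'\le q_j$ and $p_j'\ge p_j$. Put
$$t=\operatorname{tr}(I-\Sigma'^{-1}\Sigma)=p_0'q_0'+\sum_j(p_j'-p_j)q_j'.\tag{8}$$
The definition of $p$ and Bernoulli's inequality give
$$p_j'/p_j\le(q_j/q_j')^{1-\zeta}\le1+(1-\zeta)(q_j/q_j'-1).$$
Consequently,
$$\sum_j(p_j'-p_j)q_j'\le(1-\zeta)\sum_jp_j(q_j-q_j')\le(1-\zeta)\operatorname{tr}\big(\Sigma(\Sigma^{-1}-\Sigma'^{-1})\big)=(1-\zeta)t.$$
By (8), $t\le e\tau/\zeta\le\frac12$. In particular, $\Sigma\succeq(1-t)\Sigma'$ and $q_j'\ge(1-t)q_j$.

Let $\pi_j=1-p_j/p_j'$, which lies in $[0,t]$. If $\pi_j>0$, then $p_j<1$, so $p_j'q_j'\ge\tau/2$. By (8), $\sum_j\pi_jp_j'q_j'\le t$, and hence $\sum_j\pi_j^2\le2t^2/\tau$.

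The matrix with columns $\Sigma'^{-1/2}\sqrt{p_j'}\,z_j$ has operator norm at most one. Also $0\le1-\sqrt{p_j/p_j'}\le\pi_j$. Therefore
$$\|\Sigma'^{-1/2}(M'-M)\|\le\sqrt{e\tau}+\sqrt{2t^2/\tau}=O(\sqrt\tau/\zeta).\tag{9}$$

*Privacy.* Take the constant in $\tau$ small enough. By (9) and the Gaussian mechanism, $\mathcal N(M',\varsigma^2\Sigma')$ and $\mathcal N(M,\varsigma^2\Sigma')$ are $(\frac14,\frac\delta{16})$-indistinguishable.

To compare the covariances, use affine coordinates in which $\mathcal N(M,\varsigma^2\Sigma')$ is standard and $\mathcal N(M,\varsigma^2\Sigma)$ has covariance $\operatorname{diag}(1-t_i)$. Here $t_i\ge0$ and $\sum_it_i=t$, and we may assume $t>0$. The log density ratio at $x$ is at most $t+\sum_it_ix_i^2$ in absolute value. Under either law, Jensen's inequality gives $\mathbb E\exp(\sum_it_ix_i^2/(4t))\le\sqrt2$. So, except with probability $\delta/16$, the log ratio is $O(t\log(2/\delta))\le\frac14$.

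Replacing one input amounts to one removal and one addition, that is, four such comparisons. Steps 2–4 are therefore $(1,\delta)$-DP. Subsampling $m_0$ of the $m$ inputs improves this to $(\log(1+(e-1)m_0/m),\delta)$-DP (Balle et al., 2018), which implies $(\epsilon,\delta)$-DP.

*Accuracy.* We may realize $\xi$ as $\sum_ja_jz_j+\varsigma g/n$, where $a_j=\sqrt{p_j}(1+\varsigma g_j)$ and the $g_j\in\mathbb R$ and $g\in\mathbb R^{d+1}$ are independent standard Gaussians. With probability at least $1-1/n$, all $|\varsigma g_j|\le\frac12$. Then $0\le a_j\le\frac32$ and $A=\sum_ja_j\ge m_0/4\ge1$.

On this event, the convex combination $\bar s=\sum_ja_js_j/A$ satisfies $\mathcal E(\bar s)\le\frac6{m_0}\sum_j\mathcal E(s_j)$. Let $A'=\max\{\xi_{d+1},1\}$. Then $|A'-A|\le\varsigma|g_{d+1}|/n$, so
$$\|\xi_{1:d}/A'-\bar s\|=\|(A-A')\bar s+\varsigma g_{1:d}/n\|/A'\le2\varsigma\|g\|/n.$$
The expected excess risk is thus at most $6e_b+O(\sqrt d/n)$. This is $O(e_b)$, because $e_b\ge1/b\ge m/n\ge d/n$. ∎

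### Proof of Theorem 2

It suffices to attain each term of the minimum separately. The constant output $0$ has excess risk at most $\min\{1,\beta/2\}$.

Algorithm 3 with $b=\lfloor n/m\rfloor$ and $m=\tilde O(d/\epsilon)$ attains the terms $\sqrt{d/(n\epsilon)}$ and $d/(\alpha n\epsilon)$. If this $m$ exceeds $n$, the constant output attains them up to logarithms.

For the other terms, use Algorithm 2 and put $\tilde r=2\Lambda r$. For any integer $1\le b\le1/\tilde r$, the choice $m=\lfloor n/b\rfloor$ satisfies $\Lambda\sqrt d/(m\epsilon)\le\tilde rb\le1$. We have $\rho\le2$ and $\rho=O(1/(\alpha\sqrt b))$. So Lemma 4 bounds the risk by a constant times each of
$$b^{-1/2}+\omega(\tilde rb)\qquad\text{and}\qquad\frac1{\alpha b}+\omega\Big(\frac{\tilde r\sqrt b}\alpha\Big).$$
Take $b=\lfloor b_0\rfloor$ for the following values of $b_0$.

- $b_0=\tilde r^{-2/3}$ gives $O(\tilde r^{1/3})$ and $O(\tilde r^{2/3}/\alpha)$.
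- $b_0=1/(\sqrt\kappa\,\tilde r)$ gives $O(\sqrt\kappa\,\tilde r/\alpha)$.
- $b_0=\beta^{-2/5}\tilde r^{-4/5}$ gives $O(\beta^{1/5}\tilde r^{2/5})$.

If $b_0<1$, the corresponding bound exceeds one, and the constant output attains it. If $b_0\ge1$, the condition $b_0\le1/\tilde r$ can fail only in the last case, when $\beta^2<\tilde r$. Then $\beta\le\beta^{1/5}\tilde r^{2/5}$, and the constant output again suffices. ∎
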